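# Multi-label Learning from a Sketch Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic sketches accelerate multi-label learning by replacing $n$ training instances with $m$ random linear combinations of them. They preserve the least squares objective, but it has been unclear whether they can replace the data for classification. We answer this question for every sketch whose law is invariant under column sign changes. The Bayes Hamming loss is attainable from the sketch and the labels if and only if every power sum of the sketch's leverage scores diverges. The condition remains necessary when all labels are linearly separable. For Subgaussian and Walsh-Hadamard sketches, reaching loss $\varepsilon$ at margin $\gamma$ takes $m=n^{1-\Theta(\sqrt\gamma/\log(1/\varepsilon))}$ rows. These results rest on a description of what such a sketch retains. For $\ell\ge2$, it reveals the label-conditional moments of order $\ell$ when $m\gg n^{1-1/\ell}$, and nothing further about a regular distribution when $m\ll n^{1-1/(\ell+1)}$. At each threshold we find the exact limiting total variation distance.

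**Index Terms:** Multi-label, Stochastic Sketch, Leverage Scores, Bayes Consistency, Total Variation.

## I. Introduction

In multi-label classification an instance may carry several labels at once. A news article can concern both *trade* and *climate*, and a photograph can show a *boat*, a *river* and a *bridge*. Training sets for such tasks are often very large, so the cost of training is a central concern.

The standard baseline is binary relevance (BR) [2], which fits one predictor per label. Embedding methods [3], [4] also exploit the structure of the label set. Gong, Yuan and Bao [1] proposed to accelerate training by solving least squares on a Subgaussian or Walsh-Hadamard sketch. Building on [5], they compare the sketched and full objectives, and sketched least squares is now understood very precisely [6], [7]. To classify, however, their method searches for neighbors among the original instances, and its generalization bound does not quantify the effect of the sketch size. The question behind their proposal thus remains: when can a sketch take the place of the data for classification?

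We answer it for all learning algorithms at once. We first prove a non-asymptotic comparison inequality, valid for every sketch matrix, and an exact asymptotic formula for the distance between two sketched distributions. We then derive upper and lower bounds on the best Hamming loss, and a necessary and sufficient condition for consistency.

The closest earlier work is that of Fan, Shen, Wang and Wu [8] on estimating the prior in a linear regression model. In our terms their model has scalar instances, no labels, and additive noise. They estimate moments through a lower triangular system and prove a matching sub-linear sample complexity lower bound. The scale $n^{1-o(1)}$ for recovering a whole distribution should be credited to them, and our estimator uses the same triangular principle. Other work shows that small sketches are approximately Gaussian [9]–[11]. For example, Bubeck and Ganguly [11] reach $m\ll\sqrt n$, up to logarithms, for i.i.d. entries with a spectral gap. Our main step is to compare two sketched laws directly, with the exact constant, even when both are far from Gaussian.

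The proofs also use several established ideas: Lindeberg replacement, cumulant expansions [12], integration by parts for total variation bounds [13], moment matching [14], and Chebyshev polynomials for margin problems [15].

Section II sets up the model, Section III states the results, and Section IV concludes. All proofs are in the supplementary section. The paper contains no experiments.

## II. Stochastic Sketch as a Surrogate for the Data

Let $(x^{(i)},y^{(i)})\in\mathbb R^p\times\{0,1\}^q$, $i=1,\dots,n$, be i.i.d. from $\mathcal D$. They form the rows of $X$ and $Y$. The dimensions $p,q$ are fixed and $n\to\infty$. A prime denotes the transpose, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $a\ll b$ means $a/b\to0$.

### A. Symmetric Sketch

**Definition 1 (Symmetric Sketch).** A random matrix $S\in\mathbb R^{m\times n}$, independent of the data, is a *symmetric sketch* if it has the same law as $SR$, where $R$ is an independent diagonal matrix of i.i.d. uniform signs. A *sketch learner* is a possibly randomized map from $(S,SX,Y)$ to a classifier.

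Any fixed matrix multiplied by $R$ is a symmetric sketch. Since the learner keeps all labels, our lower bounds also cover learners that keep only $(S,SX,SY)$. For Gaussian $S$ the two models coincide, because $SY$ almost surely determines the binary matrix $Y$.

**Definition 2 (Leverage Sums).** Let $\Pi$ be the orthogonal projection onto the row space of $S$. Its leverage scores are $\tau_i=\Pi_{ii}$. Put
$$\tau=\max_i\tau_i,\qquad \Lambda_j=\sum_i\tau_i^j,\qquad \Xi_j=\sum_{i,k}|\Pi_{ik}|^j .$$

Both sums are nonincreasing in $j$. From $|\Pi_{ik}|^j\le\Pi_{ik}^2(\tau_i^{j-2}+\tau_k^{j-2})/2$ and $\sum_k\Pi_{ik}^2=\tau_i$, we get
$$\Lambda_j\le\Xi_j\le\Lambda_{j-1}\qquad(j\ge2).\tag{1}$$
Limits of these random quantities are understood in probability.

### B. Subgaussian and Walsh-Hadamard Sketches

Here a *Subgaussian sketch* has i.i.d. entries from a fixed symmetric subgaussian law of variance one. A *Walsh-Hadamard sketch* consists of $m$ distinct, uniformly chosen rows of the $n\times n$ Walsh-Hadamard matrix, multiplied by $R$. We call both *dense sketches*.

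**Lemma 1.** *For a dense sketch with $1\ll m\ll n$ and every fixed $j$,*
$$\tau\to0,\qquad \Lambda_j=(1+o_P(1))\frac{m^j}{n^{j-1}},\qquad \Xi_j-\Lambda_j=O_P(m^{j/2}n^{2-j}).$$

## III. Main Results

Let $\mathrm{TV}_n$ be the total variation distance between the laws of $(S,SX,Y)$ under two distributions $\mathcal D_0$ and $\mathcal D_1$.

### A. Moment Guarantee

**Definition 3 (Regularity and Agreement).** $\mathcal D$ is *regular* if each conditional law of $x$ given $y$ has moments of all orders and a weakly differentiable density $\rho$ with $\int\|\nabla\rho\|^2/\rho<\infty$. Two distributions *agree to order $\ell$* if they share the moments
$$\mathbb E[b(y)x^\alpha],\qquad |\alpha|\le\ell,\quad b:\{0,1\}^q\to\{0,1\}.\tag{2}$$

**Theorem 1.** *Let $S$ be a symmetric sketch and $\ell\ge1$.*

*(a) If $\Lambda_\ell\to\infty$, the moments (2) can be estimated from $(S,SX,Y)$ with error $O_P(\Lambda_\ell^{-1/2})$, uniformly over all $\mathcal D$ with $\|x\|\le1$.*

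*(b) If $\mathcal D_0,\mathcal D_1$ are regular and agree to order $\ell-1$, then for every $n$*
$$\mathrm{TV}_n\le\mathbb E\min\{1,\,C\sqrt{\Xi_\ell}\},$$
*where $C$ depends only on $\ell,\mathcal D_0,\mathcal D_1$. This part does not require symmetry.*

**Definition 4 (Order of a Sketch).** A sequence of symmetric sketches has *order $\ell\ge2$* if $\Lambda_\ell\to\infty$ and $\Xi_{\ell+1}\to0$.

**Remark.** A sketch of order $\ell$ reveals the moments (2), and cannot separate regular distributions that share them. By Lemma 1, a dense sketch has order $\ell$ when
$$n^{1-1/\ell}\ll m\ll n^{1-1/(\ell+1)}.$$

### B. Exact Information in a Sketch

Let $\mathcal D_0,\mathcal D_1$ be regular and agree to order $\ell-1$ but not to order $\ell$, where $\ell\ge2$. Assume that they have the same pooled covariance $\Sigma=\mathbb E\,\mathrm{Cov}(x\mid y)$, which is automatic for $\ell\ge3$. Let $\Delta_j(y)$ be the $j$-th cumulant tensor of $\Sigma^{-1/2}x$ given $y$ under $\mathcal D_1$, minus the same tensor under $\mathcal D_0$. Define
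$$s_n^2=\sum_{j=\ell}^{\ell+1}\frac1{j!}\Big(\Lambda_j\,\mathbb E\|\Delta_j(y)\|^2+\mathbf 1_{\{j\text{ even}\}}(\Xi_j-\Lambda_j)\,\|\mathbb E\Delta_j(y)\|^2\Big).$$
Let $\Phi$ be the standard Gaussian distribution function.

**Theorem 2.** *For every such pair and every symmetric sketch with $\tau\to0$,*
$$\mathrm{TV}_n=\mathbb E\big[2\Phi(s_n/2)-1\big]+o(1).$$

Combining this with Lemma 1 gives the following corollary.

**Corollary 1.** *For a dense sketch with $1\ll m\ll n$ and $m^\ell/n^{\ell-1}\to\lambda\in[0,\infty]$,*
$$\mathrm{TV}_n\to2\Phi\Big(\tfrac12\sqrt{\lambda\,\mathbb E\|\Delta_\ell(y)\|^2/\ell!}\Big)-1.$$

**Remark.** When $m\ll\sqrt n$, a dense sketch retains nothing beyond the label law, the conditional means and the pooled covariance. These are the parameters of linear discriminant analysis. The separate covariances of quadratic discriminant analysis appear at $\sqrt n$, and third moments appear at $n^{2/3}$. The Walsh-Hadamard sketch has the same limit as the Subgaussian sketch at every threshold, including the constant.

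### C. Generalization Error Bound

The Hamming loss of $h$ is $\frac1q\sum_{a=1}^qP(h_a(x)\ne y_a)$. For a class $\mathcal C$ of distributions, let $\mathcal R_n(\mathcal C)$ be the minimax expected excess over the Bayes loss among sketch learners. In this subsection all distributions satisfy $\|x\|\le1$.

Let $\mathcal M_\gamma$ be the class in which every label is linearly separable with margin $\gamma$. That is, for each $a$ there are a unit vector $w$ and a real $b$ with $(2y_a-1)(\langle w,x\rangle-b)\ge\gamma$ almost surely. Put
$$e_\ell(\gamma)=\frac1{\cosh^2(\ell\operatorname{artanh}\sqrt\gamma)}.$$

**Theorem 3.** *For a sketch of order $\ell$ and $0<\gamma<1/2$,*
$$\tfrac14e_\ell(2\gamma)\le\liminf\mathcal R_n(\mathcal M_\gamma)\le\limsup\mathcal R_n(\mathcal M_\gamma)\le e_\ell(\gamma).$$

**Remark.** On $\mathcal M_\gamma$, BR with a maximum margin base learner has vanishing loss. In contrast, at $\gamma=0.05$, every learner using a dense sketch with $m\ll n^{2/3}$ has limiting worst-case loss above $0.16$.

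More generally, let $\gamma\le1/4$ and $\varepsilon\le1/8$. Let $\beta^*$ be the infimum of the exponents $\beta>0$ for which a dense sketch with $\lceil n^\beta\rceil$ rows gives limiting loss at most $\varepsilon$. Since $e^{-2u}\le1/\cosh^2u\le4e^{-2u}$ for $u\ge0$, Theorem 3 gives, with absolute constants,
$$1-\beta^*=\Theta\big(\sqrt\gamma/\log(1/\varepsilon)\big).$$

Next, let $\mathcal L$ be the class in which each $\nu^a(x)=P(y_a=1\mid x)$ is 1-Lipschitz.

**Theorem 4.** *For a sketch of order $\ell$, with $C_p$ depending only on $p$,*
$$\frac1{8(\ell+3)}\le\liminf\mathcal R_n(\mathcal L)\le\limsup\mathcal R_n(\mathcal L)\le\frac{C_p}{\ell}.$$

Thus a dense sketch with $n^\beta$ rows leaves an excess loss of order $1-\beta$, however large $n$ is. Our last result places no condition on the leverage scores or on the order.

**Theorem 5.** *For any sequence of symmetric sketches, the following are equivalent.*

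1. *Some sketch learner has expected loss tending to the Bayes loss for every distribution.*
2. *Some sketch learner has expected loss tending to zero for every distribution in $\bigcup_{\gamma>0}\mathcal M_\gamma$.*
3. *$\Lambda_j\to\infty$ for every $j$.*

*For dense sketches with $m\le n$, these hold if and only if $m=n^{1-o(1)}$.*

**Remark.** Since $\Lambda_j\le m\tau^{j-1}$, consistency forces some instance to have leverage $m^{-o(1)}$. Appending a slowly growing number of sampled rows to any sketch makes it consistent. A sampling component also appears in oblivious sketches for logistic regression [16]. The method of [1] is not a sketch learner, because its neighbor search returns to $X$. Theorem 5 shows that, for dense sketches with $n^{1-c}$ rows, some further access to $X$ is necessary for consistency.

## IV. Conclusion

A sketch of order $\ell$ carries the label-conditional moments up to order $\ell$ and, for regular distributions, nothing else. Its leverage scores decide whether consistent classification is possible. Our results treat fixed dimensions and sketches chosen independently of the data. The bounds of Theorem 3 differ by a factor of two in the margin, and we do not claim that its learner is efficient in $p$.

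## Supplementary: Proofs of the Theorems and Lemmas

### A. Proof of Lemma 1

For the Walsh-Hadamard sketch, $\tau_i=m/n$. For $i\ne k$, $n\Pi_{ik}$ is, up to sign, a sum of $m$ draws without replacement from a balanced population of signs. Hoeffding's inequality [18] gives $P(n|\Pi_{ik}|>t)\le2e^{-t^2/(2m)}$. Hence $\mathbb E|\Pi_{ik}|^j\le C_jm^{j/2}n^{-j}$, which proves the claims.

For the Subgaussian sketch, let $v_i$ be the columns of $S$ and put $G_i=SS'-v_iv_i'$. With probability at least $1-2e^{-t^2}$, the singular values of an $m\times N$ matrix of this kind lie within $C(\sqrt m+t)$ of $\sqrt N$ [17, Theorem 4.6.1]. Take $t=n^{1/4}$. With probability tending to one, $SS'$ and all the $G_i$ then equal $n(I+o(1))$ in operator norm.

On this event, $\tau_i=(1+o(1))\|v_i\|^2/n=o(1)$ uniformly in $i$. Since $\|v_i\|^2/m\to1$ in every $L^r$, the formula for $\Lambda_j$ follows. The Sherman-Morrison formula gives $|\Pi_{ik}|\le|v_i'G_i^{-1}v_k|$. Conditioning on the columns other than $v_i$ gives
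$$\mathbb E\big[|v_i'G_i^{-1}v_k|^j;\ G_i\succeq nI/2\big]\le C_jn^{-j}\,\mathbb E\|v_k\|^j\le C_j'm^{j/2}n^{-j}.$$
Sum over $i\ne k$ and apply Markov's inequality. ∎

### B. Auxiliary Lemmas

Write $S=S_0R$ and condition on $S_0$. Then $\Pi=R\Pi^0R$, and $\tau_i,\Lambda_j,\Xi_j$ are deterministic. Observing $SX$ is equivalent to observing $\Pi X$. If the label laws agree, $\mathrm{TV}_n$ is the average over $(S,Y)$ of the distance between the conditional laws of $\Pi X$. Given $Y$, the rows $x_i:=x^{(i)}$ are independent. Constants $C$ never depend on $n$, $S$ or $Y$.

Regard $X$ as a vector in $\mathbb R^n\otimes\mathbb R^p$, with $\Pi$ acting on the first factor. A tensor $B$ of order $j$ on this space has blocks $B_{i_1\dots i_j}\in(\mathbb R^p)^{\otimes j}$. Call $B$ *sketched* if $\Pi^{\otimes j}B=B$. Let $B^\circ$ be $B$ with every block that has a repeated index set to zero. Let $u_i$ be the $i$-th column of $\Pi$, so $\langle u_i,u_k\rangle=\Pi_{ik}$.

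**Lemma 2.** *Let $B$ be sketched of order $j$. Then $\|B_{i\dots i}\|\le\tau_i^{j/2}\|B\|$. The blocks with a given index in a given position have total squared norm at most $\tau\|B\|^2$. So do the blocks with equal indices in two given positions.*

*Proof.* Fixing an index to $i$ is the same as contracting that position with $u_i$, and $\|u_i\|^2=\tau_i$. This gives the first two claims. It also gives $\|B_{ii\bullet}\|^2\le\tau_i\sum_k\|B_{ik\bullet}\|^2$, where $\bullet$ stands for the remaining indices. Sum over $i$. ∎

A *product array* of order $j\ge1$ has boundedly many random entries for each tuple $(i_1,\dots,i_j)$. Each entry is a product with one factor for each distinct index $i$ in the tuple. That factor is a centered function of $x_i$ with bounded $L^2$ norm.

**Lemma 3.** *If the rows are independent and $H$ is a product array, then $\|\langle A,H\rangle\|_{L^2}\le C\|A\|$ for deterministic $A$, and $\|\mathbb E[FH]\|\le C\|F\|_{L^2}$.*

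*Proof.* Entries with different index sets are orthogonal, and each set has boundedly many entries. This proves the first bound, and the second is its dual. ∎

Let $\mathcal K(\theta)$ be the formal cumulant series of $X$. The symmetric *Appell tensors* $H_j$ are defined by
$$\sum_{j\ge0}\frac{\langle H_j,\theta^{\otimes j}\rangle}{j!}=\exp\big(\langle\theta,X\rangle-\mathcal K(\theta)\big).\tag{3}$$
The right side factors over the rows, and each factor has expectation one. So for $j\ge1$, $H_j$ is a product array, and $H_j^\circ=((X-\mathbb EX)^{\otimes j})^\circ$. Restricting $\theta$ to the range of $\Pi$ shows that $\Pi^{\otimes j}H_j$ is a polynomial in $\Pi X$.

**Lemma 4.** *Let $d$ be a tensor-valued function of the label, and $A=\sum_iu_i^{\otimes j}\otimes d(y^{(i)})$. With respect to $(R,Y)$,*
$$\mathbb E\|A\|^2=\Lambda_j\mathbb E\|d\|^2+\mathbf 1_{\{j\text{ even}\}}(\Xi_j-\Lambda_j)\|\mathbb Ed\|^2,$$
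$$\mathrm{Var}\,\|A\|^2\le C\tau^{j-1}\max\|d\|^2\;\mathbb E\|A\|^2.$$

*Proof.* Let $G_{ik}=(\Pi^0_{ik})^j$. By the Schur product theorem, $G\succeq0$. The entrywise product of $I-\Pi^0$ with $j-1$ copies of $\Pi^0$ is also positive semidefinite, so $G\preceq\tau^{j-1}I$. Write $R_{ii}^jd(y^{(i)})=\bar d+\xi_i$ with $\xi_i$ i.i.d. and centered. Here $\bar d=\mathbb Ed$ for even $j$, and $\bar d=0$ for odd $j$. Then
$$\|A\|^2=\|\bar d\|^2\,\mathbf 1'G\mathbf 1+2\sum_i(G\mathbf 1)_i\langle\bar d,\xi_i\rangle+\sum_{i,k}G_{ik}\langle\xi_i,\xi_k\rangle .$$
The mean is $\|\bar d\|^2\mathbf 1'G\mathbf 1+\mathbb E\|\xi_1\|^2\operatorname{tr}G$, as claimed. The variance is at most
$$C\max\|d\|^2\big(\|\bar d\|^2\|G\mathbf 1\|^2+\mathbb E\|\xi_1\|^2\operatorname{tr}G^2\big).$$
Now use $G^2\preceq\tau^{j-1}G$. ∎

Call $F$ *admissible* if $F(X)=f(\Pi X)$ with $f\in C_c^\infty$ and $|f|\le1$. These functions determine the total variation distance, and $\nabla^jF$ is always sketched. The next lemma bounds expected derivatives of every order in Frobenius norm, with no dependence on $m$ or $n$.

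**Lemma 5.** *Let the rows be independent with bounded Fisher information, and let $F$ be admissible. Let $\phi_i^1,\dots,\phi_i^r$, with $r\ge0$, be centered scalar functions of $x_i$ with bounded $L^2$ norms. For a tuple $\mathbf k$ of $r$ distinct indices put $\phi_{\mathbf k}=\prod_a\phi^a_{k_a}$. There is $\tau_0(j,r)>0$ such that, if $\tau\le\tau_0$,*
$$\sum_{\mathbf k}\big\|\mathbb E[\phi_{\mathbf k}\nabla^jF]\big\|^2\le C.$$
*The same bound holds if one row $x_i$ is frozen at any value and $\mathbf k$ avoids $i$.*

*Proof.* For each $\mathbf k$, the tensor $\mathbb E[\phi_{\mathbf k}\nabla^jF]$ is sketched. Suppose $(j^2+j(r+1))\tau\le1/2$. By Lemma 2, at least half its squared norm lies on blocks whose indices are distinct and avoid both $\mathbf k$ and the frozen row.

Let $\psi_i=-\nabla\rho_i/\rho_i$ be the score of row $i$. Integrating by parts once in each of $j$ different rows, such a block equals
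$$\mathbb E[F\,\phi_{\mathbf k}\,\psi_{i_1}\otimes\dots\otimes\psi_{i_j}].$$
The scores are centered and bounded in $L^2$, so Lemma 3 applies. ∎

**Lemma 6.** *Let $P$ be a probability measure and $\mu$ a signed measure on $\mathbb R^p$, with bounded absolute moments up to order $K$. Define symmetric tensors $c_r$ by the formal series*
$$\frac{\int e^{\langle\theta,x\rangle}d\mu}{\int e^{\langle\theta,x\rangle}dP}=\sum_r\frac{\langle c_r,\theta^{\otimes r}\rangle}{r!}.$$
*For every smooth $g$ with values in a Euclidean space of any dimension,*
$$\Big\|\int g\,d\mu-\sum_{r<K}\frac1{r!}\Big\langle c_r,\int\nabla^rg\,dP\Big\rangle\Big\|\le C\sup_x\|\nabla^Kg(x)\|.$$

*Proof.* Comparing coefficients of $\theta$ shows that the left side vanishes for polynomials of degree below $K$. Subtract from $g$ its Taylor polynomial of degree $K-1$ at zero. The $r$-th derivative of the remainder is at most $C\|x\|^{K-r}\sup\|\nabla^Kg\|$. Integrate. ∎

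### C. Proof of Theorem 1

**Part (a).** By polarization, it suffices to estimate $\mathbb E[b(y)z^j]$ for $j\le\ell$, where $z=\langle v,x\rangle$ and $v$ is a fixed unit vector. Flip each $b(y^{(i)})$ independently with probability $1/4$, and call the result $\tilde b_i$. Both values of $\tilde b$ have probability at least $1/4$, and
$$\mathbb E[bz^j]=2\mathbb E[\tilde bz^j]-\tfrac12\mathbb Ez^j.$$
The law of $\tilde b$ is estimated with error $O_P(n^{-1/2})$, and $n\ge\Lambda_\ell$. So it suffices to estimate the cumulants $\kappa_{j,c}$ of $z$ given $\tilde b=c$, for $c=0,1$.

Condition on $R$ and $(\tilde b_i)$. Put
$$V_{j,c}=\sum_{i:\tilde b_i=c}u_i^{\otimes j},\qquad\mathcal V_j=\operatorname{span}(V_{j,0},V_{j,1}).$$
Let $H_j$ be the Appell tensors of $Z=(z_i)$. Let $\hat H_j$ be defined by (3) with candidate cumulants $\hat\kappa$. Then $\Pi^{\otimes j}\hat H_j$ equals $-\sum_c\hat\kappa_{j,c}V_{j,c}$ plus a function of $\Pi Z$ and the lower order candidates. For $j=1,\dots,\ell$ in turn, choose $\hat\kappa_{j,0},\hat\kappa_{j,1}$ so that $\hat H_j\perp\mathcal V_j$. This is a least squares problem that uses only the observation.

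Let $D_j=\sum_c(\hat\kappa_{j,c}-\kappa_{j,c})V_{j,c}\in\mathcal V_j$. On the range of $\Pi$, the generating series of $\hat H$ is that of $H$ times $\exp(-\sum_k\langle D_k,\theta^{\otimes k}\rangle/k!)$. Thus $\langle D_j,\hat H_j\rangle=0$ expresses $\|D_j\|^2$ as a fixed linear combination of terms
$$\langle D_j,\;D_{k_1}\otimes\dots\otimes D_{k_r}\otimes H_t\rangle,\qquad k_1+\dots+k_r+t=j,\quad\text{all }k_a<j.$$

Expand each $D_k$ in an orthonormal basis of $\mathcal V_k$. Let $M$ be the largest absolute value of the boundedly many resulting terms, with basis tensors in place of the $D$'s. A contraction of unit tensors has norm at most one, so Lemma 3 gives $\mathbb EM^2\le C$. We obtain
$$\|D_j\|\le CM\Big(1+\sum_{k<j}\|D_k\|\Big)^j.$$
By induction $\|D_j\|=O_P(1)$. This is uniform in $\mathcal D$, because $|z|\le1$.

Finally, consider the quadratic form $Q(d)=\|d_0V_{j,0}+d_1V_{j,1}\|^2$ and its mean $\bar Q$ over $R$ and $(\tilde b_i)$. By Lemma 4, $\bar Q(d)\ge\Lambda_j\|d\|^2/4$, and $Q(d)/\bar Q(d)$ has variance at most $C/\Lambda_j$ for each $d\neq0$. Apply Chebyshev's inequality to two $\bar Q$-orthonormal vectors and to their sum. With probability $1-O(1/\Lambda_j)$, we get $Q\ge\bar Q/2$ on all of $\mathbb R^2$. Hence $|\hat\kappa_{j,c}-\kappa_{j,c}|=O_P(\Lambda_j^{-1/2})$, and $\Lambda_j\ge\Lambda_\ell$.

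**Part (b).** Fix $S$ and $Y$. If $\tau$ exceeds the constant required by Lemma 5, then $\Xi_\ell\ge\tau^\ell$ and the claim is trivial. Assume otherwise.

Let $P_{i,0},P_{i,1}$ be the two laws of row $i$, and put $P_{i,t}=(1-t)P_{i,0}+tP_{i,1}$. Let $\mathbb E_t$ denote expectation under their product. Moments are bounded uniformly in $t$, and so is Fisher information, by convexity.

For admissible $F$, put $B_{j,t}=\mathbb E_t\nabla^jF$ and $g_i(x)=\mathbb E_t[F\mid x_i=x]$. Lemmas 2 and 5 give
$$\|B_{j,t}\|\le C,\qquad\sup_x\|\nabla^Kg_i(x)\|\le C\tau_i^{K/2}.$$
We have $\frac d{dt}\mathbb E_tF=\sum_i\int g_i\,d(P_{i,1}-P_{i,0})$. Apply Lemma 6 with $P=P_{i,t}$ and $\mu=P_{i,1}-P_{i,0}$. Its coefficients are the $t$-derivatives $\dot\kappa_j(P_{i,t})$ of the cumulants. Also $\int\nabla^jg_i\,dP_{i,t}=(B_{j,t})_{i\dots i}$. Since $B_{j,t}$ is sketched, for even $K$ we obtain
$$\frac d{dt}\mathbb E_tF=\sum_{j=1}^{K-1}\frac{\langle A_{j,t},B_{j,t}\rangle}{j!}+O(\Lambda_{K/2}),\qquad A_{j,t}=\sum_iu_i^{\otimes j}\otimes\dot\kappa_j(P_{i,t}).\tag{4}$$
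Here $A_{j,t}=0$ for $j<\ell$, and
$$\|A_{j,t}\|^2=\sum_{i,k}\Pi_{ik}^j\langle\dot\kappa_j(P_{i,t}),\dot\kappa_j(P_{k,t})\rangle\le C\,\Xi_j.\tag{5}$$
Take $K=2\ell$ and integrate over $t$. The conditional distance is at most $C(\sqrt{\Xi_\ell}+\Lambda_\ell)$. It is also at most one, and $\Lambda_\ell\le\Xi_\ell$, so the claim follows. ∎

### D. Proof of Theorem 2

After a linear change of variables, $\Sigma=I$. It suffices to treat a deterministic sequence $S_0$ with $\tau\to0$. Passing to subsequences, assume $s_n\to s\in[0,\infty]$. Put
$$A_j=\sum_iu_i^{\otimes j}\otimes\Delta_j(y^{(i)}).$$
Sums over $j$ below run over $\{\ell,\ell+1\}$. By Lemma 4, $s_n^2=\sum_j\mathbb E\|A_j\|^2/j!$. By (1),
$$\mathbb E\|A_{\ell+1}\|^2\le C\Lambda_\ell\le C'\,\mathbb E\|A_\ell\|^2.\tag{6}$$
Keep the notation of the preceding proof, and let $H_{j,t}$ be the Appell tensors under $\mathbb E_t$.

**Step 1: the case $s=\infty$.** By (6) and Lemma 4, $\|A_\ell\|\to\infty$ in probability. Given $(R,Y)$, formula (3) shows that
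$$\langle A_\ell,H_{\ell,0}\rangle=\langle A_\ell,H_{\ell,1}\rangle+\|A_\ell\|^2.$$
This statistic is a function of the observation. Its means under the two laws are $0$ and $\|A_\ell\|^2$. Both variances are at most $C\|A_\ell\|^2$, by Lemma 3. Chebyshev's inequality gives $\mathrm{TV}_n\to1$.

**Step 2: fixing the signs and labels.** From now on $s<\infty$. Then (6) gives $\Lambda_{\ell+1}\le\tau\Lambda_\ell\to0$. Lemma 4 gives
$$\sum_j\|A_j\|^2/j!\to s^2\tag{7}$$
in probability. Let $\Sigma_{i,t}$ be the covariance of $P_{i,t}$, and let $\Gamma_t$ be block diagonal with these blocks. We claim that, in probability,
$$\sup_t\|\Pi\Gamma_t\Pi-\Pi\|_{\rm op}\to0.\tag{8}$$

The conditional means agree, so $\Gamma_t$ is affine in $t$, and it suffices to consider $t=0,1$. Each of the $p^2$ components of $\Pi\Gamma_t\Pi-\Pi$ has the form $W=\sum_i\eta_iu_iu_i'$, with $\eta_i$ i.i.d., bounded and centered.

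For symmetric matrices $M_i$ and independent uniform signs $\epsilon_i$, the noncommutative Khintchine inequality [19] states that $\mathbb E\operatorname{tr}(\sum\epsilon_iM_i)^{2r}\le C_r\operatorname{tr}(\sum M_i^2)^r$. Put $J=\operatorname{diag}(\tau_i)$. Symmetrization and this inequality give
$$\mathbb E\operatorname{tr}W^{2\ell}\le C\operatorname{tr}(\Pi J\Pi)^\ell\le C\operatorname{tr}(\Pi J^\ell)=C\Lambda_{\ell+1}.$$
The second inequality is Jensen's inequality, applied to each eigenvector of $\Pi J\Pi$ in the range of $\Pi$. This proves (8).

It now suffices to treat a deterministic sequence $(R,Y)$ satisfying (7) and (8). In Steps 3–5, all $o(1)$ terms are uniform in $t\in[0,1]$ and in admissible $F$.

**Step 3: the derivative along the path.** Let $M_t$ be the formal moment series of $P_{i,t}$. Since $M_1-M_0$ starts in degree $\ell$,
$$\log M_t=\log M_0+t\,(M_1-M_0)/M_0+(\text{terms of degree at least }2\ell).$$
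So the cumulants of order at most $\ell+1$ are affine in $t$, and $A_{j,t}=A_j$ for $j=\ell,\ell+1$. Use (4) with $K=2\ell+2$. By (5) and $\Xi_{\ell+2}\le\Lambda_{\ell+1}$, the higher orders vanish in the limit. Thus
$$\frac d{dt}\mathbb E_tF=\sum_j\frac{\langle A_j,B_{j,t}\rangle}{j!}+o(1).\tag{9}$$

**Step 4: replacing derivatives by a polynomial.** We show that, for $j=\ell,\ell+1$,
$$\mathbb E_t[F\langle A_j,H_{j,t}\rangle]=\langle A_j,B_{j,t}\rangle+o(1).\tag{10}$$
Lemma 2 gives $\|A_j-A_j^\circ\|\le C\sqrt\tau$. By Lemma 3, the left side of (10) is therefore
$$\big\langle A_j^\circ,\ \mathbb E_t[F(X-\mathbb E_tX)^{\otimes j}]\big\rangle+o(1).$$
Write $x_i-\mathbb E_tx_i=\Sigma_{i,t}\psi_i+\chi_i$, where $\psi_i$ is the score of $P_{i,t}$. Since $\mathbb E_t\psi_i=0$ and $\mathbb E_t[\psi_ix_i']=I$,
$$\mathbb E_t\chi_i=0,\qquad\mathbb E_t[\chi_ix_i']=0.\tag{11}$$

Expand the tensor power. By integration by parts, the term containing no $\chi$ contributes
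$$\langle A_j^\circ,\Gamma_t^{\otimes j}B_{j,t}\rangle=\langle A_j,(\Pi\Gamma_t\Pi)^{\otimes j}B_{j,t}\rangle+o(1)=\langle A_j,B_{j,t}\rangle+o(1),$$
where the last step uses (8).

Every other term consists of boundedly many arrays of the form $\mathbb E_t[F\chi_i\phi_{\mathbf k}]$ with $i\notin\mathbf k$. Here $\chi_i$ now denotes one scalar component, and $\phi_{\mathbf k}$ is as in Lemma 5 with $r=j-1$. Consider the vector-valued function
$$G_i(x)=\big(\mathbb E_t[F\phi_{\mathbf k}\mid x_i=x]\big)_{\mathbf k\not\ni i}.$$
Lemmas 2 and 5 give $\sup\|\nabla^KG_i\|\le C\tau_i^{K/2}$. Apply Lemma 6 to $G_i$ with $d\mu=\chi_i\,dP_{i,t}$. By (11), $c_0=c_1=0$. Hence
$$\sum_i\sum_{\mathbf k\not\ni i}\big(\mathbb E_t[F\chi_i\phi_{\mathbf k}]\big)^2\le C\sum_{a=2}^{K-1}\sum_{\mathbf k}\sum_i\big\|(\mathbb E_t[\phi_{\mathbf k}\nabla^aF])_{i\dots i}\big\|^2+C\Lambda_K .$$
Every block on the right has a repeated index. By Lemmas 2 and 5, the right side is at most $C(\tau+\Lambda_K)=o(1)$. Since $\|A_j\|$ is bounded, (10) follows.

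**Step 5: a single statistic.** Put $L_t=\sum_j\langle A_j,H_{j,t}\rangle/j!$ and $L=L_0$. Comparing the series (3) at times $0$ and $t$ gives
$$L=L_t+t\sum_j\frac{\|A_j\|^2}{j!}+\frac t{\ell!}\big\langle A_{\ell+1},\,A_\ell\otimes(X-\mathbb E_tX)\big\rangle .$$
The contraction of $A_{\ell+1}$ with $A_\ell$ has the form $\sum_iu_i\otimes w_i$, with $\|w_i\|\le C\|(A_\ell)_{i\dots i}\|$. Its squared norm is at most $\sum_i\|w_i\|^2\le C\tau$, by Lemma 2. Thus $L=L_t+ts^2+o(1)$ in $L^2$ under $\mathbb E_t$. In particular $\mathbb E_tL^2\le C$. By (9) and (10),
$$\frac d{dt}\mathbb E_tF=\mathbb E_t[F(L-ts^2)]+o(1).\tag{12}$$

**Step 6: integration.** Fix $\omega\in C_c^\infty(\mathbb R)$ with $0\le\omega\le1$ and $\omega=1$ on $[-M,M]$. The function
$$F_t=F\,\omega(L)\,e^{-tL+t^2s^2/2}$$
is a bounded multiple of an admissible function. By (12) and the product rule, $\frac d{dt}\mathbb E_tF_t=o(1)$. Hence $\mathbb E_tF_t=\mathbb E_0F_0+o(1)$.

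By approximation, this holds uniformly over all measurable functions $F$ of $\Pi X$ with $|F|\le1$. The exponential and its reciprocal are bounded on the support of $\omega$, so we may absorb them into $F$. This gives
$$\mathbb E_t[F\omega(L)]=\mathbb E_0\big[F\omega(L)e^{tL-t^2s^2/2}\big]+o(1).\tag{13}$$

The laws of $L$ under $\mathbb E_0$ are tight. Let $\pi$ be any subsequential limit. Taking $F=1$ in (13) and using $\mathbb E_tL^2\le C$ gives
$$1-C/M^2\le\int\omega(u)e^{tu-t^2s^2/2}\,d\pi(u)\le1.$$
Letting $M\to\infty$, we get $\int e^{tu}d\pi=e^{t^2s^2/2}$ for $t\in[0,1]$. By uniqueness of the Laplace transform, $\pi=N(0,s^2)$.

Finally, take $t=1$ in (13) and optimize over $F$. Twice the conditional total variation distance equals
$$\mathbb E_0\big[\omega(L)\,|e^{L-s^2/2}-1|\big]+O(M^{-2})+o(1).$$
Let $n\to\infty$ and then $M\to\infty$. The distance tends to $\frac12\int|e^{u-s^2/2}-1|\,d\pi=2\Phi(s/2)-1$. ∎

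### E. Proof of Theorem 3

Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and for $0<g<1$ put $U_g=T_\ell\big(\frac{1+g}{1-g}\big)$. Since $\frac{1+g}{1-g}=\cosh(2\operatorname{artanh}\sqrt g)$, we have $e_\ell(g)=2/(1+U_g)$.

**Upper bound.** Treat each label $y_a$ separately. Fix $\varrho>1$, put $g=\gamma/\varrho$, and define
$$\varphi(u)=\frac{1+T_\ell\big(\frac{1+g-2u}{1-g}\big)}{1+U_g}.$$
Then $\varphi\ge0$ on $(-\infty,1]$, $\varphi\ge1$ on $(-\infty,0]$, and $\varphi\le e_\ell(g)$ on $[g,1]$. For a unit vector $w$ and $c\in[-1,1]$, put
$$\Psi(w,c)=\mathbb E\Big[y_a\,\varphi\Big(\frac{\langle w,x\rangle-c}{\varrho-c}\Big)+(1-y_a)\,\varphi\Big(\frac{c-\langle w,x\rangle}{\varrho+c}\Big)\Big].$$
Both arguments of $\varphi$ are at most one. So $\Psi(w,c)$ bounds the error of the classifier $\mathbf 1\{\langle w,x\rangle>c\}$ from above.

The function $\Psi$ is a linear combination of the moments (2) with bounded coefficients. By Theorem 1(a), it can be estimated consistently, uniformly in $(w,c)$ and $\mathcal D$. The learner minimizes this estimate. It also includes the two constant classifiers as candidates, scored by their empirical errors.

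If the label is almost surely constant, one candidate has error zero. Otherwise its separator $(w,b)$ satisfies $|b|\le1-\gamma$. Take $c=b/(1-g)\in[-1,1]$. Then
$$b+\gamma-c=g(\varrho-c),\qquad c-b+\gamma=g(\varrho+c).$$
So the relevant argument of $\varphi$ lies in $[g,1]$ almost surely, and $\Psi(w,c)\le e_\ell(g)$. Therefore $\limsup\mathcal R_n\le e_\ell(\gamma/\varrho)$. Let $\varrho\downarrow1$.

**Lower bound.** We use Le Cam's two-point bound. If the excess losses of every classifier under $\mathcal D_0$ and $\mathcal D_1$ sum to at least $\delta$, then every learner has expected excess loss at least
$$\tfrac\delta2(1-\mathrm{TV}_n)\tag{14}$$
under one of them. In all our constructions the $q$ labels are equal to one another. *Bump noise* of radius $\eta$ has density proportional to $\exp(-1/(1-\|x/\eta\|^2))$ on $\|x\|<\eta$. Adding it independently to a finitely supported distribution gives a regular distribution, and preserves agreement to any order.

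Fix $g\in(2\gamma,1)$. Let $t_0<\dots<t_\ell$ be the extreme points of the Chebyshev polynomial rescaled to $[g,1]$. Lagrange interpolation gives $f(0)=\sum_kc_kf(t_k)$ whenever $\deg f\le\ell$, and the $c_k$ alternate in sign. Taking $f=1$ gives $\sum c_k=1$. Taking the rescaled Chebyshev polynomial gives $\sum|c_k|=U_g$. Writing $c_k^\pm$ for positive and negative parts, it follows that
$$\mu_0=e_\ell(g)\Big(\delta_0+\sum_kc_k^-\delta_{t_k}\Big),\qquad\mu_1=e_\ell(g)\sum_kc_k^+\delta_{t_k}$$
are probability measures with equal moments up to order $\ell$.

Let the label be a fair coin, and draw a scalar $z$ as follows.

- Under $\mathcal D_0$, take $z\sim\mu_0$ for label 1, and $-z\sim\mu_1$ for label 0.
- Under $\mathcal D_1$, take $z\sim\mu_1$ for label 1, and $-z\sim\mu_0$ for label 0.

The thresholds $-g/2$ and $g/2$, respectively, separate the labels with margin $g/2$. Let $x$ be $((1-\eta)z,0,\dots,0)$ plus bump noise of radius $\eta$. For small $\eta$, both distributions belong to $\mathcal M_\gamma$. They agree to order $\ell$, so $\mathrm{TV}_n\to0$ by Theorem 1(b).

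The bump at the origin has mass $e_\ell(g)/2$ under both distributions, with opposite labels. Apply (14) with $\delta=e_\ell(g)/2$, and let $g\downarrow2\gamma$. ∎

### F. Proof of Theorem 4

**Upper bound.** Put $d=\lfloor\ell/2\rfloor$. By Jackson's theorem [20], a 1-Lipschitz function on the unit ball is uniformly within $C_p/d$ of a polynomial of degree at most $d$. For $[0,1]$-valued functions, the coefficients of this polynomial are bounded by some $C(p,d)$.

Over polynomials with this degree and coefficient bound, minimize the estimate of
$$\mathbb E[f(x)^2-2y_af(x)]=\|f-\nu^a\|_{L^2}^2-\|\nu^a\|_{L^2}^2\tag{15}$$
given by Theorem 1(a). The minimizer satisfies $\|\hat f-\nu^a\|_{L^2}\le C_p/d+o_P(1)$, uniformly in $\mathcal D$. Thresholding $\hat f$ at $1/2$ has excess loss at most $2\|\hat f-\nu^a\|_{L^2}$.

**Lower bound.** Put $N=\ell+3$. For $1\le k<N$, put
$$t_k=\cos\frac{k\pi}N,\qquad h_k=\frac{(-1)^k}{4N}\sin^2\frac{k\pi}N.$$
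Discrete Chebyshev orthogonality, applied to $(1-t^2)f(t)$, gives $\sum_kh_kf(t_k)=0$ whenever $\deg f\le\ell$. Also
$$t_k-t_{k+1}\ge\frac1N\Big(\sin\frac{k\pi}N+\sin\frac{(k+1)\pi}N\Big)\ge4|h_k-h_{k+1}|.$$

Choose $k$ uniformly, and let $x$ be $(t_k/2,0,\dots,0)$ plus bump noise of small radius. The label equals one with probability $\frac12+h_k$ under $\mathcal D_0$, and $\frac12-h_k$ under $\mathcal D_1$. By the last display, linear interpolation between the bumps makes both regression functions 1-Lipschitz.

The two distributions are regular and agree to order $\ell$, so $\mathrm{TV}_n\to0$. Their Bayes classifiers are opposite on the support. The two excess losses of any classifier therefore sum to $2\mathbb E|h_k|\ge1/(4N)$. Apply (14). ∎

### G. Proof of Theorem 5

Statement 1 clearly implies statement 2.

**3 implies 1.** Let $\mathcal P_d$ be the polynomials of degree at most $d$ with coefficients bounded by $d$. For fixed $d$, Theorem 1(a) estimates (15) consistently, uniformly over $\mathcal P_d$ and $\mathcal D$. The same then holds for a sufficiently slowly growing sequence $d_n\to\infty$.

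Polynomials are dense in $L^2$ of every probability measure on the unit ball. So the minimizer over $\mathcal P_{d_n}$ satisfies $\|\hat f-\nu^a\|_{L^2}\to0$ in probability. Thresholding at $1/2$ gives a consistent learner.

**2 implies 3.** Suppose statement 3 fails. Then there are $j$ and $C_0,c_0>0$ such that $P(\Lambda_j\le C_0)\ge c_0$ along a subsequence.

Take the construction in the lower bound of Theorem 3, with $\ell=2j$, $g=1/2$ and $\eta=1/10$. Modify it so that $z$ is drawn as there only with probability $\epsilon$. With the remaining probability, let $z=1$ for label 1 and $z=-1$ for label 0. Both distributions remain separable with positive margin. The two conditional laws of $z$ differ by $\epsilon$ times a signed measure that annihilates polynomials of degree at most $2j$.

The leverage scores need not be small here, so we replace Lemma 5 by a direct argument. Fix $S$, $Y$ and an admissible $F$. Condition on all the $z_i$, and let $\mathbb E_\zeta$ average over the bump noises $\zeta_i$, whose density is $\rho$. Integration by parts writes each entry of $\mathbb E_\zeta\nabla^{2j}F$ as
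$$\mathbb E_\zeta\Big[F\prod_i\frac{\partial^{\alpha_i}\rho}{\rho}(\zeta_i)\Big],\qquad\sum_i|\alpha_i|=2j.$$
For $\alpha\ne0$, the function $\partial^\alpha\rho/\rho$ is centered and square integrable under $\rho$. Lemma 3 therefore gives $\|\mathbb E_\zeta\nabla^{2j}F\|\le C$. By Lemma 2, the derivative of order $2j$ of $\mathbb E_\zeta F$ in $z_i$ is at most $C\tau_i^j$ in absolute value.

Now change the laws of $z_1,\dots,z_n$ one at a time. By Taylor's theorem, the $i$-th change alters the expectation of $F$ by at most $C\epsilon\tau_i^j$. So the conditional total variation distance is at most $C\epsilon\Lambda_j$, with $C$ independent of $\epsilon$.

Fix $\epsilon\in(0,1]$ with $C\epsilon C_0\le1/2$. Then $\mathrm{TV}_n\le1-c_0/2$ along the subsequence. Applying (14) with $\delta=\epsilon\,e_{2j}(1/2)/2$ shows that no learner is consistent for both of these two fixed distributions.

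**Dense sketches.** Appending rows cannot decrease any leverage score, and dense sketches of different sizes can be nested. If $m=n^{1-o(1)}$, compare with $\lfloor n^{1-1/(2j)}\rfloor$ rows. Lemma 1 then gives $\Lambda_j\to\infty$ for each $j$. If instead $m\le n^{1-c}$ along a subsequence for some $c\in(0,1)$, compare with $\lceil n^{1-c}\rceil$ rows. Then $\Lambda_j\to0$ along that subsequence for every $j>1/c$. ∎
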